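# The Exact Communication Complexity of SAGDA: From $\kappa^2$ to $\kappa^{4/3}$ in Federated Min-Max Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The SAGDA algorithm of Yang, Liu, Zhang and Liu solves federated nonconvex-PL min-max problems in $\mathcal O(\kappa^2\epsilon^{-2})$ communication rounds, where $\kappa$ is the dual condition number. Its analysis uses very small local learning rates, which leaves open whether local steps can do more than average out noise. We settle this for constant learning rates. No choice of the number of local steps and the four learning rates improves on $\kappa^2\epsilon^{-2}$. However, if each client returns its last local direction instead of the average, the complexity becomes $\Theta(\kappa^{4/3}\epsilon^{-2})$. Both statements are cases of one formula. For any nondecreasing weights on the local steps, optimally tuned SAGDA needs $\Theta((\kappa^{4/3}+s^2\kappa^2)\epsilon^{-2})$ rounds to make the Moreau-envelope gradient small, where $s$ is the normalized mean distance of the weights from the last step. The lower bound holds with exact gradients in three primal and three dual dimensions. As a special case, we obtain the exact complexity of the extragradient method on nonconvex-PL problems.

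## 1 Introduction

Federated min-max learning covers AUC maximization, robust training and other tasks whose data stay on the clients. Since communication is expensive, clients take several descent-ascent steps between synchronizations. SAGDA [1] corrects these steps with control variates and uses separate primal and dual learning rates on both clients and server. Under a Polyak-Łojasiewicz (PL) condition on the dual variable and full participation, its guarantee is $\mathcal O(\kappa^2\epsilon^{-2})$ rounds. The dependence on $\kappa$ is made explicit in [2, Table 1].

For one local step, SAGDA is gradient descent ascent (GDA), and Ha [3] recently proved that $\kappa^2$ is then optimal. With two or more steps, the clients evaluate gradients ahead of the server's iterate, as the extragradient method does. Looking ahead damps rotation, so a lower bound for GDA need not carry over. This raises the question: *how much communication can the local steps of SAGDA save when all its parameters are tuned?*

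We answer it up to absolute constants. Our contributions are the following.

- We prove that SAGDA needs $\Omega(\kappa^2\epsilon^{-2})$ rounds for every number of local steps and all four learning rates. The bound covers both options of SAGDA and its control-variate-free version FSGDA.
- We trace this cost to the uniform averaging of local directions. For arbitrary nondecreasing weights, we prove matching upper and lower bounds of order $(\kappa^{4/3}+s^2\kappa^2)\epsilon^{-2}$. Reweighting therefore saves a factor $\kappa^{2/3}$ under arbitrary heterogeneity, and no more.
- We deduce that extragradient with four freely chosen constant step sizes has complexity $\Theta(\kappa^{4/3}\epsilon^{-2})$ on nonconvex-PL problems.

**Table 1.** Leading dependence on $\kappa$ of the number of rounds, with the factor $\epsilon^{-2}$ omitted. Section 3 states our stationarity and initialization conventions.

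| Method | Local steps | Upper bound | Lower bound over all rates |
|---|---|---|---|
| GDA [3, 4] | 1 | $\kappa^2$ | $\kappa^2$ |
| SAGDA [1, 2] | $K$ | $\kappa^2$ | – |
| FESS-GDA [2] (extra smoothing sequence) | $K$ | $\kappa$ | – |
| **SAGDA (Cor. 2)** | any | $\kappa^2$ | $\boldsymbol{\kappa^2}$ |
| **Weighted SAGDA (Cor. 1)** | any | $\boldsymbol{\kappa^{4/3}+s^2\kappa^2}$ | $\boldsymbol{\kappa^{4/3}+s^2\kappa^2}$ |
| **Extragradient (Cor. 3)** | 2 | $\boldsymbol{\kappa^{4/3}}$ | $\boldsymbol{\kappa^{4/3}}$ |

Section 2 discusses earlier work, Section 3 gives the algorithm and results, and Section 4 concludes. The proofs are in the appendix.

## 2 Related work

**1) Federated learning.** The control variates of SAGDA come from SCAFFOLD [5]. SAGDA improved the $\mathcal O(\epsilon^{-3})$ round bound for Local SGDA [6]. FESS-GDA [2] later reached $\mathcal O(\kappa\epsilon^{-2})$ by maintaining an additional smoothing sequence. Our lower bound shows that tuning and nondecreasing reweighting cannot replace that sequence. General weights on local gradients were studied for minimization by Charles and Konečný [7].

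**2) Min-max optimization.** Smoothed GDA [8, 4] attains $\mathcal O(\kappa\epsilon^{-2})$ on nonconvex-PL problems, and Pan and Li [9] proved a matching bound for deterministic first-order methods. Extragradient is due to Korpelevich [10], and extrapolating further than one updates appears in [11]. For strongly concave duals, Mahdavinia et al. [12] proved an $\mathcal O(\kappa^2\epsilon^{-2})$ bound for extragradient and a step-size-independent $\Omega(\kappa\epsilon^{-2})$ bound.

The closest work is that of Ha [3], who shows that GDA can fail when its timescale ratio is $o(\kappa^2)$. The case $K=1$ of our lower bound is essentially that result, which also covers noise and decreasing step sizes. Our contribution is the case $K\ge2$.

We borrow three devices. The potential in our upper bound is modeled on those of [8, 4]. The ramp instance for small primal steps is standard and is also used in [3]. Certifying nonstationarity through an untouched coordinate follows [13].

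## 3 Problem statement and algorithm design

We consider
$$\min_x\max_y f(x,y),\qquad f=\frac1M\sum_{i=1}^M f_i .$$
Write $z=(x,y)$, $\Phi(x)=\max_yf(x,y)$ and $D(z)=\Phi(x)-f(x,y)$. We place no bound on heterogeneity.

**Assumption 1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (PL condition).** The maximum defining $\Phi$ is attained, and $\|\nabla_yf\|^2\ge(2L/\kappa)D$ everywhere, where $\kappa\ge1$.

**Assumption 3 (Noise).** Stochastic gradients $\widetilde\nabla f_i$ use independent samples, are unbiased, and have variance at most $\sigma^2$.

**Assumption 4 (Initialization).** $\Phi(x_0)-\inf\Phi+D(z_0)+\|\nabla_xf(z_0)\|^2/L\le\Delta$.

The gradient term in Assumption 4 is absent from [1]. Our upper bound uses it, and including it only strengthens the lower bound.

The function $\Phi$ is $2\kappa L$-smooth [14, Lemma A.5]. It is also $L$-weakly convex, being a maximum of such functions. Define
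$$x^\circ=\arg\min_{x'}\{\Phi(x')+L\|x'-x\|^2\},\qquad \mathcal G(x)=2L\|x-x^\circ\|=\|\nabla\Phi(x^\circ)\|.$$
Thus $\mathcal G$ is the norm of the usual Moreau-envelope gradient. For $0\le\theta\le1/(2L)$,
$$x'=x-\theta\nabla\Phi(x')\quad\Longrightarrow\quad\mathcal G(x)\le2\|\nabla\Phi(x')\|.\tag{1}$$
Indeed, the function minimized by $x^\circ$ is $L$-strongly convex and has gradient $(1-2L\theta)\nabla\Phi(x')$ at $x'$. Hence $\|x^\circ-x\|\le\|\nabla\Phi(x')\|/L$.

**Definition 1 (Complexity).** The communication complexity is the least $T$ for which some choice of rates guarantees $\min_{t<T}\mathcal G(x_t)\le\epsilon$ on all instances with $\sigma=0$. The rates may depend on $L,\kappa,\Delta$ and $\epsilon$.

By (1) with $\theta=0$, lower bounds for $\mathcal G$ also apply to the criterion $\|\nabla\Phi(x_t)\|$ of [1]. Our upper bounds concern $\mathcal G$ only. Passing from $x_t$ to $x_t^\circ$ takes one proximal subproblem, which is also the final step in [2, 4]. We do not count that step.

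### 3.1 The weighted SAGDA algorithm

Fix $K\ge1$ and weights $0\le w_0\le\dots\le w_{K-1}$ with sum one. All clients participate in every round.

> **Algorithm 1 (Weighted SAGDA), round $t$.**
>
> 1. The server collects $v_i=\widetilde\nabla f_i(z_t)$ and broadcasts their mean $\bar v$.
> 2. Client $i$ starts at $z_i^0=z_t$. For $k=0,\dots,K-1$, it computes
> $$d_i^k=\widetilde\nabla f_i(z_i^k)-v_i+\bar v,\qquad z_i^{k+1}=z_i^k+\big(-\eta_{x,l}d^k_{i,x},\ \eta_{y,l}d^k_{i,y}\big).$$
> 3. Client $i$ returns $\sum_kw_kd_i^k$. The server averages these vectors into $d$ and sets $z_{t+1}=z_t+(-\alpha d_x,\beta d_y)$.

With $w_k=1/K$, $\alpha=K\eta_{x,l}\eta_{x,g}$ and $\beta=K\eta_{y,l}\eta_{y,g}$, this is Option II of SAGDA with server rates $\eta_{x,g},\eta_{y,g}$. Option I takes the $v_i$ from the previous round, starting from zero. FSGDA sets them to zero throughout.

Define the *spread* $s$ of the weights and the factor $\mathcal K$ by
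$$a_k=1-\frac{k}{K-1},\qquad s=\sum_kw_ka_k,\qquad \mathcal K=\kappa^{4/3}+s^2\kappa^2 .$$
For $K=1$, put $a_0=s=1$. For $K\ge2$, monotonicity of the weights gives $s\le1/2$.

**Theorem 1 (Lower bound for every tuning).** There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $\epsilon^2\le cL\Delta/\kappa^2$, and let $M$ be even. For every $K$, all nondecreasing weights and all positive $\eta_{x,l},\eta_{y,l},\alpha,\beta$, some instance on $\mathbb R^3\times\mathbb R^3$ satisfies Assumptions 1–4 with $\sigma=0$ and has
$$\mathcal G(x_t)\ge3\epsilon\qquad\text{for all }t\le c\,\mathcal K L\Delta/\epsilon^2 .$$
The same holds for Option I and FSGDA. If $K\le2$ or $(K-1)\eta_{y,l}\le1/L$, the clients can be taken identical, so $M$ and the client sampling may be arbitrary.

The last condition includes all learning rates allowed in [1].

**Theorem 2 (Convergence rate of weighted SAGDA).** Under Assumptions 1–4, choose
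$$\theta=\frac1{1200(\kappa^{1/3}+s^2\kappa)},\quad \eta_{x,l}=\eta_{y,l}=\frac{\theta}{(K-1)L},\quad\alpha=\frac{\theta}{96\kappa L},\quad\beta=\frac1{2L}.$$
The local rates are immaterial when $K=1$. For an absolute constant $C$, Algorithm 1 satisfies
$$\frac1T\sum_{t<T}\mathbb E\,\mathcal G(x_t)^2\le C\mathcal K\Big(\underbrace{L\Delta/T}_{\text{initialization}}+\underbrace{\sigma^2/M}_{\text{averaged noise}}+\underbrace{\theta^2\sigma^2}_{\text{local noise}}\Big).$$

**Corollary 1 (Exact communication complexity).** In the range of Theorem 1, for every $K$ and all nondecreasing weights, Algorithm 1 has communication complexity
$$\Theta\big((\kappa^{4/3}+s^2\kappa^2)L\Delta/\epsilon^2\big).$$

Here is the intuition, with $L=1$. The last local iterate approximates a primal proximal step of length $\theta$. The server therefore approximately runs GDA on a smoothed problem, which tolerates a primal step of order $\theta/\kappa$. The approximation has relative error $s\theta+\theta^2$, and stability requires this to be at most about $\sqrt{\theta/\kappa}$. The two error terms give the two terms of $\mathcal K$. The lower bound shows that either error, once it is larger, can sustain a rotating orbit forever.

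### 3.2 Special cases: SAGDA, FSGDA and extragradient

Uniform weights have $s=1/2$ for every $K\ge2$.

**Corollary 2 (SAGDA and FSGDA).** In the range of Theorem 1, both options of SAGDA and FSGDA need $\Omega(\kappa^2L\Delta/\epsilon^2)$ rounds to reach $\|\nabla\Phi(x_t)\|\le\epsilon$, whatever $K$ and the four learning rates.

At the other extreme, take $K=2$ and $w=(0,1)$, so $s=0$. With exact gradients, the control variates make the first local step the same on every client. A round is then an extragradient step on $f$:
$$z'=z+(-\eta_{x,l}\nabla_xf(z),\ \eta_{y,l}\nabla_yf(z)),\qquad z^+=z+(-\alpha\nabla_xf(z'),\ \beta\nabla_yf(z')).$$

**Corollary 3 (Extragradient).** For $\kappa$ and $\epsilon$ as in Theorem 1 and any $M\ge1$, this method has complexity $\Theta(\kappa^{4/3}L\Delta/\epsilon^2)$. With noise, suppose the first local step reuses the sample of $v_i$, and use minibatches of size $\lceil\kappa^{4/3}\sigma^2/(M\epsilon^2)\rceil$. Then the same number of rounds gives $T^{-1}\sum_t\mathbb E\,\mathcal G(x_t)^2=\mathcal O(\epsilon^2)$.

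The leading per-client sample cost is thus $\mathcal O(\kappa^{8/3}L\Delta\sigma^2/(M\epsilon^4))$. This keeps the linear speedup of SAGDA and replaces its factor $\kappa^4$ [2, Table 1] by $\kappa^{8/3}$.

## 4 Conclusion

We determined the communication complexity of SAGDA for all constant learning rates and all nondecreasing weights on its local steps. The published method cannot be tuned below $\kappa^2\epsilon^{-2}$. Returning only the last direction gives $\kappa^{4/3}\epsilon^{-2}$, which is optimal within this family. Signed weights, time-varying rates and the tightness of the sample bound remain open.

## References

1. H. Yang, Z. Liu, X. Zhang, J. Liu. SAGDA: Achieving $\mathcal O(\epsilon^{-2})$ communication complexity in federated min-max learning. NeurIPS 2022.
2. W. Shen, M. Huang, J. Zhang, C. Shen. Stochastic smoothed gradient descent ascent for federated minimax optimization. AISTATS 2024.
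3. J. Ha. Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games. arXiv:2610.07814, 2026.
4. J. Yang, A. Orvieto, A. Lucchi, N. He. Faster single-loop algorithms for minimax optimization without strong concavity. AISTATS 2022.
5. S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML 2020.
6. P. Sharma, R. Panda, G. Joshi, P. Varshney. Federated minimax optimization: Improved convergence analyses and algorithms. ICML 2022.
7. Z. Charles, J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. AISTATS 2021.
8. J. Zhang, P. Xiao, R. Sun, Z.-Q. Luo. A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. NeurIPS 2020.
9. S. Pan, J. Li. Lower bounds for nonconvex-PŁ minimax optimization. arXiv:2608.26799, 2026.
10. G. M. Korpelevich. The extragradient method for finding saddle points and other problems. Matecon, 1976.
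11. Y.-G. Hsieh, F. Iutzeler, J. Malick, P. Mertikopoulos. Explore aggressively, update conservatively: Stochastic extragradient methods with variable stepsize scaling. NeurIPS 2020.
12. P. Mahdavinia, Y. Deng, H. Li, M. Mahdavi. Tight analysis of extra-gradient and optimistic gradient methods for nonconvex minimax problems. NeurIPS 2022.
13. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.
14. M. Nouiehed, M. Sanjabi, T. Huang, J. D. Lee, M. Razaviyayn. Solving a class of non-convex min-max games using iterative first order methods. NeurIPS 2019.

## Appendix A: Proof

Multiplying all $f_i$ by a positive constant and dividing the four rates by it leaves the iterates unchanged. It multiplies $L,\Delta,\sigma$ and $\mathcal G$ by that constant. We may therefore fix $L$ as convenient.

### A.1 Proof for the upper bound

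Take $L=1$ and the parameters of Theorem 2. Define
$$H(x,y)=\min_{x'}\Big\{f(x',y)+\frac{\|x'-x\|^2}{2\theta}\Big\},\qquad\Psi(x)=\min_{x'}\Big\{\Phi(x')+\frac{\|x'-x\|^2}{2\theta}\Big\}.$$
Both objectives are $(1/\theta-1)$-strongly convex. Call their minimizers $\hat x$ and $x^*$, and put $\hat z=(\hat x,y)$. Then
$$\nabla H(z)=\nabla f(\hat z)=:(g,h),\qquad\hat x=x-\theta g,\qquad P:=\nabla\Phi(x^*)=(x-x^*)/\theta .$$

**Lemma 1 (Smoothed problem).** $H$ is $2$-smooth, $H\le\Psi$, and $\|P-g\|^2\le\|h\|^2/(48\alpha)$.

*Proof.* The identity $\hat z=z-\theta(\nabla_xf(\hat z),0)$ shows that $z\mapsto\hat z$ is $(1-\theta)^{-1}$-Lipschitz. This gives smoothness. Since $\Phi(x^*)\ge f(x^*,y)$, strong convexity gives
$$\Psi-H\ge\tfrac12(1/\theta-1)\|x^*-\hat x\|^2\ge\tfrac\theta4\|P-g\|^2 .$$
Testing $\hat x$ in the definition of $\Psi$ gives $\Psi-H\le D(\hat z)\le\kappa\|h\|^2/2$. Combine the two bounds and use $2\kappa/\theta=1/(48\alpha)$. ∎

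**Lemma 2 (One-round progress).** Let $\mathcal L=2\Psi-H$ and $e=d-(g,h)$. Then
$$\mathcal L(z^+)-\mathcal L(z)\le-\tfrac\alpha4\|g\|^2-\tfrac18\|h\|^2+\tfrac14\|e\|^2 .$$

*Proof.* Testing $x^*$ gives $\Psi(x^+)\le\Psi(x)+\langle P,x^+-x\rangle+\|x^+-x\|^2/(2\theta)$. With the smoothness of $H$, the change in $\mathcal L$ is at most
$$-\alpha\langle2P-g,d_x\rangle-\beta\langle h,d_y\rangle+(1+1/\theta)\alpha^2\|d_x\|^2+\beta^2\|d_y\|^2 .$$
Apply $-2\langle a,b\rangle=\|a-b\|^2-\|a\|^2-\|b\|^2$. Since $(1+1/\theta)\alpha\le1/2$ and $\beta=1/2$, this is at most
$$\tfrac\alpha2\|2(P-g)-e_x\|^2-\tfrac\alpha2\|g+2(P-g)\|^2+\tfrac14\|e_y\|^2-\tfrac14\|h\|^2 .$$
The first two terms sum to at most $6\alpha\|P-g\|^2+\alpha\|e_x\|^2-\alpha\|g\|^2/4$. Lemma 1 and $\alpha\le1/4$ finish the proof. ∎

**Lemma 3 (Local update error).** Let $\sigma_1=(4\theta+M^{-1/2})\sigma$. Conditionally on $z$,
$$\tfrac14\mathbb E\|e\|^2\le\tfrac\alpha8\|g\|^2+\tfrac1{16}\|h\|^2+\sigma_1^2 .$$

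*Proof.* Write $\|\cdot\|_2$ for the conditional root-mean-square norm. Let $N=\|(g,h)\|$ and $R=\max_{i,\,k<K}\|z_i^k-z\|_2$. Since $\|\nabla f(z)-(g,h)\|\le\theta\|g\|$,
$$\|d_i^k-(g,h)\|_2\le R+\theta N+3\sigma .$$
Summing the local steps gives $R\le\theta(N+R+\theta N+3\sigma)$, so $R\le2\theta N+4\theta\sigma$. Hence $\|d_i^k-(g,h)\|_2\le3\theta N+4\sigma$. Summing the steps once more,
$$\|z_i^k-\hat z\|_2\le a_k\theta\|g\|+\theta\|h\|+3\theta^2N+4\theta\sigma .$$
The control variates cancel in the server average, so $d=M^{-1}\sum_{i,k}w_k\widetilde\nabla f_i(z_i^k)$. Comparing this with $\nabla f(\hat z)$ gives
$$\|e\|_2\le(s+3\theta)\theta\|g\|+2\theta\|h\|+\sigma_1 .$$
Our choice of $\theta$ ensures $(s+3\theta)^2\theta\kappa\le2s^2\theta\kappa+18\theta^3\kappa\le1/576$. The claim follows from $(a+b+c)^2\le3(a^2+b^2+c^2)$. ∎

*Proof of Theorem 2 and the upper bounds in Corollary 3.* We have $\mathcal L\ge\Psi\ge\inf\Phi$. Smoothness gives $H(z_0)\ge f(z_0)-\theta\|\nabla_xf(z_0)\|^2$, so $\mathcal L(z_0)-\inf\Phi\le\Delta$. Lemmas 2 and 3 telescope to
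$$\frac1T\sum_{t<T}\mathbb E\Big[\frac\alpha8\|g_t\|^2+\frac1{16}\|h_t\|^2\Big]\le\frac\Delta T+\sigma_1^2 .$$
By (1) and Lemma 1, $\mathcal G(x_t)^2\le4\|P_t\|^2\le8\|g_t\|^2+\|h_t\|^2/(6\alpha)$. This is at most $64/\alpha$ times the bracket, and $1/\alpha=\mathcal O(\mathcal K)$.

In Corollary 3, only $d_i^0=\bar v$ affects the points where gradients are evaluated. Its noise has size at most $\sigma/\sqrt M$, so Lemma 3 holds with $\sigma_1=2\sigma/\sqrt M$. Minibatching divides $\sigma^2$ by the batch size. ∎

### A.2 Proof for the lower bound

Now the tuning is arbitrary and gradients are exact. Put
$$\theta=(K-1)\eta_{x,l},\qquad\gamma=(K-1)\eta_{y,l}.$$
Let $\mu\in(0,1]$ be a parameter, eventually of order $1/\kappa$. The letters $c,C$ denote positive absolute constants. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$, vanishes on $[100,\infty)$, and satisfies $|t\chi'(t)|\le1/4$. Such a function exists because $\log100>4$.

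Let $\Delta_0$ denote the left side of Assumption 4 with $L$ replaced by $1$. A **trap** is an instance and a starting point with three properties:

1. Every $f_i$ is $C$-smooth, $\|\nabla_yf\|^2\ge c\mu D$, and $0<\Delta_0<\infty$.
2. All clients have the same gradient at every server iterate.
3. Every point at which a gradient is evaluated has $D\ge D_*$, for some $D_*\ge c\mu\Delta_0$.

By property 2, the corrections $\bar v-v_i$ vanish. Options I and II and FSGDA therefore coincide on a trap.

**Lemma 4 (Hidden coordinate).** From a trap one obtains an instance with one more primal coordinate that has properties 1 and 2 and satisfies $\mathcal G(x_t)^2\ge c\mu^2\Delta_0$ for all $t$. Here $\mathcal G$ may be defined with any valid smoothness constant $L\ge1$.

*Proof.* Let $a=\mu D_*/50$ and $B=\chi(100D/D_*)$. Introduce a primal coordinate $p$, starting at $0$, and add $a\sin(p/\sqrt a)B$ to every $f_i$.

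The function $D$ is nonnegative and $\mathcal O(1/\mu)$-smooth, so $\|\nabla D\|^2=\mathcal O(D/\mu)$. Thus $\|\nabla B\|=\mathcal O(a^{-1/2})$ and $\nabla B$ is $\mathcal O(1/a)$-Lipschitz. The added term is therefore $\mathcal O(1)$-smooth.

The new objective is $\Phi-\psi(D)$, where $\psi(t)=t-a\sin(p/\sqrt a)\chi(100t/D_*)$ has derivative in $[1/2,3/2]$. Its maximum over $y$ is $\Phi(x)+a\sin(p/\sqrt a)$. The PL constant drops by a factor of at most $6$, and $\Delta_0$ increases by $a\le\Delta_0$.

The added term has zero gradient wherever $D\ge D_*$. So the run is unchanged and $p$ stays at zero. The proximal problem separates, and its $p$-coordinate solves $2Lp^\circ=-\sqrt a\cos(p^\circ/\sqrt a)$. Then $|p^\circ|\le\sqrt a/2$, so $\mathcal G\ge2L|p^\circ|\ge\sqrt a/2$. ∎

**Lemma 5 (Large dual rates).** If $\gamma>100$ or $\beta>800$, a trap exists.

*Proof.* Write $\eta=\eta_{y,l}$. All instances here are independent of $x$. In cases (b) and (c), half the clients hold $f+h$ and half hold $f-h$.

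**(a) $K=2$, $\eta>1$.** Take $f=-2y^2$ and $y_0=-1$. The second evaluation is at $(1-4\eta)y$, and the server direction is $4(4\eta w_1-1)y$. Since $w_1\ge1/2$, all evaluation points have $|y|\ge1$.

**(b) $K\ge3$, $\eta>1$.** Keep this $f$ and $y_0$. Put
$$R=4\eta-1,\qquad q=\frac{8(Rw_1-w_0)}{1-w_0-w_1}\in[0,8R].$$
Let $h'(y)$ equal $-4y$ for $y\le-2R$, zero for $|y|\le R/2$, $12R$ at $y=R$, and $4y+q$ for $y\ge2R$. Interpolate linearly in between. Then $h'$ is $24$-Lipschitz.

Both groups first move to $R$, where their gradients are $8R$ and $-16R$. Afterwards the first group stays in $[2R,\infty)$ with gradient $q$, and the second stays in $(-\infty,-2R]$ with gradient zero. The server direction is
$$4w_0-4Rw_1+(1-w_0-w_1)q/2=0.$$
So the server never moves, and all evaluation points have $|y|\ge1$.

**(c) $\eta\le1$, $\gamma>100$.** Let $y=(p,q)$ start at the origin, and take
$$f=p-\frac{p^2+q^2}{2000},\qquad h=q|q|+J(p)\psi_b(q).$$
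Here $J$ is smooth and compactly supported, with $J(p)=p$ for $|p|\le3000$. The smooth odd function $\psi_b$ depends affinely on $b\in[-1,1]$. It equals $q$ on $[0,1]$, is nondecreasing on $[0,100]$, equals $b-1$ on $[105,\infty)$, and satisfies $|\psi_b|\le2$ and $|\psi_b'|\le1$.

We have $\nabla h(0)=0$. The two groups are mirror images in $q$, so the server's $q$-direction is zero. While $q\ge0$, the first group has gradient
$$\big(1+\psi_b(q)-p/1000,\ \ 1.999q+p\psi_b'(q)\big).$$
In particular $|p_k|\le\min\{3k\eta,3000\}$.

Call $k\eta$ the time. Up to time $13$, and while $q\le100$, the coordinate $p$ grows at rate at least $0.9$ and $q$ does not decrease. Thus $p\ge1$ by time $2.2$, and $q\ge1$ by time $4.2$. From then until time $13$, the coordinate $q$ grows at rate at least $q$. For $q\ge100$ this uses $|p|\le39$. Since $1+\eta\ge2^\eta$, there is $k_0$ with $k_0\eta\le13$ and $q_k\ge105$ for all $k\ge k_0$.

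For $k\ge k_0$, the $p$-gradient is $(b-p_{k_0}/1000)(1-\eta/1000)^{k-k_0}$. When $b=\pm1$, these terms have the sign of $b$, and their weighted sum has magnitude at least
$$960(1-e^{-0.087})\,w_{k_0}/\eta\ge79\,w_{k_0}/\eta .$$
The earlier terms contribute at most $40w_{k_0}/\eta$ in magnitude. By continuity, some $b$ makes the server direction zero. All evaluation points have $D=((p-1000)^2+q^2)/2000\ge5$, while $\Delta_0=500$.

**(d) $\gamma\le100$, $\beta>800$.** Take $f=-y^2/400$ and $y_0=1$. The evaluation points of round $t$ lie between $y_t/2$ and $y_t$. The server multiplies $y_t$ by a number at most $1-\beta/400<-1$. Hence $|y|\ge1/2$ throughout. ∎

The main construction uses a change of dual variables that turns and stretches the gradient without making it vanish. Identify $\mathbb R^2$ with $\mathbb C$, with $\langle a,b\rangle=\operatorname{Re}(\bar ab)$. Fix a smooth nondecreasing function $b$ that equals $0$ on $(-\infty,0.6]$ and $1$ on $[0.8,\infty)$. For $\zeta$ in the rectangle $Q=[0.9,1.1]+\mathrm i[-0.1,0.9]$, put
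$$\Lambda(r)=1-\frac{r+\mathrm ib(r)}{\zeta},\qquad\rho(r)=|\Lambda(r)| .$$

**Lemma 6 (Twisting map).** We have $c(1+|r|)\le\rho(r)\le C(1+|r|)$. There is a smooth map $\mathcal T:\mathbb R\times\mathbb C\to\mathbb C$, depending smoothly on $\zeta$, such that:

- (i) $\mathcal T(r,\cdot)$ commutes with rotations, $\mathcal T(0,U)=U$, and $\mathcal T(r,U)=\Lambda(r)U$ for $|U|\le\rho$.
- (ii) The singular values of $\partial_U\mathcal T$ lie in $[c,C\rho]$.
- (iii) The derivatives of $\mathcal T-U$ of order $j\le2$ in $(r,U)$ are $\mathcal O(\rho^{2-j})$. For $|U|\ge100\rho$, also $\partial_U\mathcal T-I=\mathcal O(\rho^2/|U|)$.

*Proof.* The curve $r+\mathrm ib(r)$ stays at distance at least $0.1$ from $Q$, which gives the bounds on $\rho$. Write $\Lambda=\rho e^{\mathrm i\vartheta}$ with $\vartheta$ continuous and $\vartheta(0)=0$. The curve is a graph, so $|\vartheta|\le2\pi$. It is affine on each side of $[0.6,0.8]$, so $\rho^{(j)}=\mathcal O(\rho^{1-j})$ and $\vartheta^{(j)}=\mathcal O(\rho^{-j})$ for $j\le2$.

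With $W=U/\rho$ and $S(W)=\frac W{|W|}\int_0^{|W|}\chi$, define
$$\mathcal T(r,U)=\rho\,\big(W+(\rho-1)S(W)\big)\,e^{\mathrm i\vartheta\chi(|W|)} .$$
Property (i) is immediate.

For (ii), view $\mathcal T/\rho$ as a composition of two maps of $W$. The first is $W\mapsto We^{\mathrm i\vartheta\chi(|W|)}$, whose derivative in polar frames is a bounded shear. The second is the radial map $W\mapsto W+(\rho-1)S(W)$, whose singular values lie between $1$ and $\rho$.

For (iii), write $\mathcal T-U=\rho A_1(\vartheta,W)+\rho^2A_2(\vartheta,W)$. Here $A_1,A_2$ are fixed smooth functions that are constant multiples of $W/|W|$ for $|W|\ge100$. Each derivative in $r$ or $U$ gains a factor $\mathcal O(1/\rho)$, and the form for $|W|\ge100$ gives the last claim. ∎

**Lemma 7 (Rotating orbits).** There are absolute constants $A,\mu_0>0$ such that a trap with identical clients exists whenever $\mu\le\mu_0$, $\gamma\le100$, $\beta\le800$ and
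$$\alpha/\beta\ge A\min\{\mu^{4/3},\ \mu^2/s^2\}.\tag{2}$$

*Proof.* We first choose a small absolute constant $\delta$, and then take $A$ large and $\mu_0$ small. Constants in $\mathcal O(\cdot)$ do not depend on $\delta$, while those in $\mathcal O_\delta(\cdot)$ may. The notation $o(\cdot)$ refers to $A\to\infty$ and $\mu_0\to0$ with $\delta$ fixed, uniformly in all other parameters.

**Step 1: the instance.** Put
$$\nu_0=\frac{\delta\alpha}{\beta\mu},\qquad\nu=\max\{\nu_0,\theta/\delta\},\qquad n=\min\{\nu,1\}.$$
By (2), $\nu\ge\delta A\min\{\mu^{1/3},\mu/s^2\}$. In particular $\mu=o(n)$.

Let $x\in\mathbb C$ and $y=(u,v)\in\mathbb R\times\mathbb C$. For a parameter $\lambda$ chosen below, use the coordinates
$$X=x/\nu,\qquad\varphi=u\sqrt{\lambda/\nu},\qquad V=v\sqrt{\mu/\nu},\qquad\xi=\langle X,e^{\mathrm i\varphi}\rangle .$$
Every client holds $f=\nu F$, where
$$F=\tfrac12|X|^2-\tfrac12|X-Y|^2,\qquad Y=V+\chi(n|X|/100)\,\chi(|V|)\,(e^{\mathrm i\varphi}+E).$$
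There are three cases.

- *Plain: $\theta\le\delta\nu_0$.* Take $\lambda=\alpha/(\beta\delta^2\nu)=\mu/\delta^3$ and $E=0$.
- *Twisted: $\theta>\delta\nu_0$ and $s\ge\mu^{1/3}$.* Here $\mu/s^2=o(n)$. Take $\lambda=\alpha/(\beta\delta^2\nu)\le\mu/\delta^3$, $\ell=\mu/\delta$ and
$$E=\ell\,\mathcal T(r,V/\ell)-V,\qquad r=\chi(|X|)\frac{\xi-\xi_*}{\delta s}.$$
The parameters $\zeta\in Q$ and $\xi_*\in[-1,1]$ are chosen in Step 4. Everywhere $\rho=\mathcal O_\delta(1/s)$.
- *Tilted: $\theta>\delta\nu_0$ and $s<\mu^{1/3}$.* Here $\mu=o(n^3)$. Take $\lambda=\delta^3n$ and $E=-\mathrm i\delta n\,\chi(|X|)\,\xi e^{\mathrm i\varphi}$.

In all cases $\lambda,\mu\le\delta^3n$, $|E|\le1$, and $E=0$ for $|X|\ge100$. Moreover, $F$ is invariant under
$$(X,\varphi,V)\mapsto(e^{\mathrm i\omega}X,\ \varphi+\omega,\ e^{\mathrm i\omega}V).\tag{3}$$

**Step 2: PL condition and smoothness.** For $|V|\le1$, the matrix $\partial_VY$ is either $I$ or $\partial_U\mathcal T$. For $|V|\ge1$, the bound on $\chi'$ and Lemma 6(iii) give $\|\partial_VY-I\|\le1/2+o(1)$. So its least singular value is at least $c$ everywhere.

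Since $Y=V$ for $|V|\ge100$, the function $|X-Y|^2$ attains its minimum over $V$. Invertibility of $\partial_VY$ forces $Y=X$ there. Therefore
$$\Phi=\tfrac\nu2|X|^2,\qquad D=\tfrac\nu2|X-Y|^2,\qquad|\nabla_vf|^2=\nu\mu\,|(\partial_VY)^{\top}(X-Y)|^2\ge c\mu D .$$

The second derivatives of $f$ are those of $F$ under the scaled operators $\nu^{-1/2}\partial_X$, $\lambda^{1/2}\partial_\varphi$ and $\mu^{1/2}\partial_V$. When $E=0$, the function $F$ is $\langle X,V\rangle-|V|^2/2$ plus $n^{-1}$ times a function of $(nX,\varphi,V)$ with uniformly bounded derivatives. Its scaled second derivatives are bounded because $\lambda,\mu\le n\le\nu$.

The terms involving $E$ are supported in $|X|,|V|\le100$, and each scale factor is at most $n^{-1/2}$. By the product rule, it suffices that $E$ and its scaled first and second derivatives are $\mathcal O_\delta(n)$, $\mathcal O_\delta(\sqrt n)$ and $\mathcal O_\delta(1)$, respectively. This is clear in the tilted case.

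In the twisted case, the scaled first derivatives of $r$ and $V/\ell$ are $\mathcal O_\delta(\mu^{-1/2})$, because $s^2n\ge\mu$. The scaled second derivatives of $r$ are $\mathcal O_\delta(1/(sn))$. Lemma 6(iii) bounds the three required quantities by
$$\mathcal O_\delta(\mu/s^2),\qquad\mathcal O_\delta(\sqrt\mu/s),\qquad\mathcal O_\delta\big(1+\mu/(s^2n)\big),$$
which suffices. Thus $f$ is $\mathcal O_\delta(1)$-smooth.

**Step 3: one round.** In the coordinates $(X,\varphi,V)$, the algorithm acts on $F$ with server steps $\alpha/\nu$, $\beta\lambda$ and $\beta\mu$. The first $K-1$ local step sizes sum to $\theta/\nu$, $\gamma\lambda$ and $\gamma\mu$. We have $\theta/\nu\le\delta$, with equality in the twisted and tilted cases.

Start at $(X,0,V)$ with $|X|\le3\delta$ and $|V|\le3\delta^2$. A subscript $k$ denotes evaluation at the $k$-th local iterate. Write $g_k=(F_X)_k$, and let $(G_X,G_\varphi,G_V)=\sum_kw_k(\nabla F)_k$.

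On $|X|,|V|\le1$, the quantities $E$, $\partial_XE$ and $\partial_\varphi E$ are $\mathcal O(\delta)$. So $F_X=V+e^{\mathrm i\varphi}+\mathcal O(\delta)$ and $F_\varphi=\mathcal O(1)$ there. Also $F_V=\mathcal O(1)$, except in the twisted case, where $F_V=\mathcal O(\rho)$. Induction on $k$ gives
$$X_k=\mathcal O(\delta),\quad\varphi_k=\mathcal O(\lambda),\quad g_k=1+\mathcal O(\delta),\quad X_k-Y_k=-1+\mathcal O(\delta).\tag{4}$$
It also gives $V_k-V=\mathcal O(\mu)$, or $\mathcal O_\delta(\mu/s)$ in the twisted case.

Differentiating the invariance (3) yields $F_\varphi=-\langle F_X,\mathrm iX\rangle-\langle F_V,\mathrm iV\rangle$. Substituting $X_k=X-(\eta_{x,l}/\nu)\sum_{j<k}g_j$, we get
$$G_\varphi=-\langle G_X,\mathrm iX\rangle+\tau-\sum_kw_k\langle(F_V)_k,\mathrm iV_k\rangle,\qquad\tau=\frac{\eta_{x,l}}\nu\sum_kw_k\sum_{j<k}\langle g_k,\mathrm ig_j\rangle .\tag{5}$$
By (4), $\tau=\mathcal O(\delta^2)$.

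The tilted case needs a sharper value of $\tau$. With $a=\delta n$, direct differentiation at $\varphi=0$ gives
$$F_X=1+V-\mathrm ia\operatorname{Re}X-a\operatorname{Im}X+a\operatorname{Im}V-a^2\operatorname{Re}X .$$
Replacing $(\varphi_k,V_k)$ by $(0,V)$ changes $g_k$ by $\mathcal O(\lambda+\mu)=\mathcal O(\delta^3n)$. Also $X_k-X_j=-\delta\frac{k-j}{K-1}(1+\mathcal O(\delta))$. Hence
$$g_k-g_j=\delta^2n\Big(\mathrm i\,\frac{k-j}{K-1}+\mathcal O(\delta)\Big).$$
Since $\langle g_k,\mathrm ig_j\rangle=\langle g_k-g_j,\mathrm ig_j\rangle$, it follows that
$$\tau=\delta^3n\,(q+\mathcal O(\delta)),\qquad q=\sum_kw_k\frac{k(k+1)}{2(K-1)^2}\in\big[\tfrac18,1\big].\tag{6}$$
The lower bound on $q$ holds because $q\ge(1-s)^2/2$ by Jensen's inequality.

**Step 4: closing the orbit.** We seek a round whose effect is exactly the symmetry (3). This means
$$X=-\frac{(\alpha/\nu)G_X}{e^{\mathrm i\omega}-1},\qquad V=\frac{\beta\mu G_V}{e^{\mathrm i\omega}-1},\qquad\omega=\beta\lambda G_\varphi .\tag{7}$$
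Let $\omega_0=\delta\beta\lambda$ in the plain and twisted cases, and $\omega_0=\beta\lambda\delta^3nq$ in the tilted case. In all cases $\omega_0=\mathcal O(\delta^4)$. Consider the compact convex set
$$|X|\le3\delta,\qquad|V|\le3\delta^2,\qquad\omega\in[\omega_0/2,2\omega_0].$$
Map $(X,V,\omega)$ to the right sides of (7), projecting the last one onto the interval. This map is continuous.

*Tilted case.* Since $\alpha/\nu\le\beta\mu/\delta$, the first two outputs are $\mathcal O_\delta(\mu/n^2)=o(n)$. So Brouwer's theorem gives a fixed point, and there $X,V=o(n)$. By (5) and (6), $\beta\lambda G_\varphi=\omega_0(1+\mathcal O(\delta))$. The projection is inactive, and (7) holds.

*Plain case.* Here $\alpha/\nu=\delta\omega_0$ and $\beta\mu=\delta^2\omega_0$, while $|G_X|$ and $|G_V|$ are $1+\mathcal O(\delta)$. So the set is mapped into itself, and there is a fixed point. At that point,
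$$-\langle G_X,\mathrm iX\rangle=\frac{\alpha}{2\nu}|G_X|^2\cot\frac\omega2=\delta\,\frac{\omega_0}\omega\,(1+\mathcal O(\delta)).$$
The other terms of (5) are $\mathcal O(\delta^2)$, so
$$\beta\lambda G_\varphi=\omega_0\big(\omega_0/\omega+\mathcal O(\delta)\big).\tag{8}$$
This exceeds $\omega$ at the left endpoint and is below $\omega$ at the right endpoint. The fixed $\omega$ is therefore interior, and (7) holds.

*Twisted case.* Add the variables $\xi_*\in[-1,1]$ and $\zeta\in Q$. Keep the maps for $X$ and $\omega$. With $G_*=V(e^{\mathrm i\omega}-1)/(\beta\mu)$, use
$$V\mapsto V-V_{K-1},\qquad\xi_*\mapsto\xi_{K-1},\qquad\zeta\mapsto\operatorname{Proj}_Q\big(\zeta\,(1+\overline{G_V-G_*})\big).$$
By Step 3 this is a continuous self-map. At a fixed point,
$$V_{K-1}=0,\qquad r_{K-1}=0,\qquad V=\mathcal O_\delta(\mu/s),\qquad|G_*|\le2|V|/\delta^2=o(1).$$

By (4), each local step decreases $\xi$ by $\frac\delta{K-1}(1+\mathcal O(\delta))$. So $r_k$ decreases in $k$, and $r_k=(a_k/s)(1+\mathcal O(\delta))$. In particular,
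$$\sum_kw_kr_k=1+\mathcal O(\delta),\qquad\sum_kw_k\rho(r_k)=\mathcal O(1).$$

Summing the $V$-steps backwards from $V_{K-1}=0$ gives
$$|V_k|=\mathcal O\big(\mu\max_{j\ge k}\rho(r_j)\big)=\mathcal O(\mu\rho(r_k))<\ell\rho(r_k).$$
Thus all evaluation points lie where $Y=e^{\mathrm i\varphi}+\Lambda(r)V$, and there $F_V=\overline{\Lambda(r)}\,(X-Y)$. Using (4),
$$\zeta\,(1+\overline{G_V-G_*})=1+\mathrm i\sum_kw_kb(r_k)+\mathcal O(\delta).\tag{9}$$

By Markov's inequality, the indices with $a_k<2s$ carry weight at least $1/2$. At least a quarter of these indices have $a_k\le s/2$, and they are the ones with the largest weights. They therefore carry weight at least $1/8$, and $b(r_k)=0$ on them. So the sum in (9) lies in $[0,7/8]$, and (9) is inside $Q$.

The projection onto $Q$ is thus inactive, which gives $G_V=G_*$. This is the second equation of (7). The last sum in (5) is $\mathcal O_\delta(\mu/s)=o(1)$, so (8) holds again and gives the third equation.

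**Step 5: the trap.** The algorithm commutes with the isometries (3). By (7), every round is a rotated copy of the first. By (4), every evaluation point has $D\ge\nu/4$, and $\Delta_0=\mathcal O(1+\nu)$. Since $\nu\ge\mu$, property 3 holds. ∎

*Proof of Theorem 1.* The instances from Lemma 4 are $L_0$-smooth and satisfy $\|\nabla_yf\|^2\ge2c_1\mu D$, for absolute constants $L_0\ge1$ and $c_1>0$. Normalize $L=L_0$ and take $\mu=L_0/(c_1\kappa)$. Then $\mu\le\mu_0$ once $\kappa_0$ is large.

Suppose first that $\gamma>100$, or $\beta>800$, or (2) holds. Lemmas 4, 5 and 7 give an instance with $\mathcal G(x_t)^2\ge c\Delta_0/\kappa^2$ for all $t$. The rescaling $f_i\mapsto R^2f_i(\cdot/R)$, $z_0\mapsto Rz_0$ preserves $L$ and $\kappa$ and multiplies both $\mathcal G^2$ and $\Delta_0$ by $R^2$. Choose $R$ so that $\Delta_0=\Delta$. The hypothesis on $\epsilon$ then gives $\mathcal G(x_t)\ge3\epsilon$ for all $t$.

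Otherwise $\alpha\le800A\min\{\mu^{4/3},\mu^2/s^2\}$, so $1/\alpha\ge c\mathcal K$. Put $G=3\epsilon$ and $R=\Delta/(2G)$. Give every client the same function of a scalar $x$. Its derivative is $-G$ on $(-\infty,R]$, rises linearly to zero on $[R,R+G]$, and is zero afterwards. Start at $x_0=0$. Since $G^2\le\Delta/4$, Assumptions 1–4 hold.

Every round moves $x$ by at most $\alpha G$, and $\mathcal G(x)=G$ for $x\le R/2$. Hence $\mathcal G(x_t)=3\epsilon$ for all $t\le\Delta/(36\alpha\epsilon^2)$, as required.

Unused coordinates embed every instance in $\mathbb R^3\times\mathbb R^3$. Clients differ only in Lemma 5(b) and (c), which are needed only when $K\ge3$ and $\gamma>100$. This proves the last statement of the theorem. ∎
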